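# Kling-Gupta regression for constrained and nonlinear models

Claude

*Autonomous unpublished manuscript*

**Abstract**: Hydrologic models are routinely calibrated by maximizing the Kling-Gupta efficiency (KGE), but the maximizer has been characterized only for unconstrained linear models and for linear models with one free parameter. We extend this theory to general models. We find the convex envelope of the nonconvex loss $L_{\rm KG}=(1-\mathrm{KGE})^2$ in closed form. For an arbitrary nonlinear model, a minimizer of the envelope maximizes KGE globally, provided that the model can still raise its covariance with the observations there without changing its mean. For a convex model the maximizer is then unique. Unless its errors are constant, it is the least squares fit to an affine transformation of the response, which is determined by a concave problem in two variables. For linear models with a fixed intercept or other linear equality constraints, a maximizer exists whenever at least two parameters are free. Without the proviso, the envelope still attains the optimal loss within a factor of two whenever a positive KGE is possible. We determine the exact guarantee at every positive KGE level and prove that improving it is NP-hard under linear inequality constraints. We also prove almost-sure convergence for dependent data and identify the optimal nonnegative prediction.

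**Keywords**: calibration; computational complexity; convex envelope; extremum estimator; Kling-Gupta efficiency; nonlinear regression

## 1. Introduction

The loss function used to calibrate a hydrologic model determines what the model learns to predict. The classical choice is the mean squared error or, equivalently for one series, the Nash-Sutcliffe efficiency (NSE; Nash and Sutcliffe 1970). Because this choice favors predictions that vary too little, Gupta et al. (2009) proposed the Kling-Gupta efficiency:

$$\mathrm{KGE}(z,y):=1-\sqrt{\Big(1-\frac{\mu(z)}{\mu(y)}\Big)^2+\Big(1-\frac{\sigma(z)}{\sigma(y)}\Big)^2+(1-\rho(z,y))^2}\tag{1.1}$$

Here $z$ denotes the predictions and $y$ the observations, while $\mu$, $\sigma$ and $\rho$ are the mean, standard deviation and Pearson correlation.

Tyralis and Papacharalampous (2026) studied KGE maximization as an estimation method. Their main theorem concerns a linear model with free slopes and a free intercept. If the ordinary least squares (OLS) fit $z_{\rm OLS}$ is not constant, the unique maximizer of KGE is

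$$\widehat z=\mu(y)\mathbf 1+\frac{\sigma(y)}{\sigma(z_{\rm OLS})}\big(z_{\rm OLS}-\mu(y)\mathbf 1\big)\tag{1.2}$$

They also solved the single-predictor model with a fixed intercept, where a maximizer may fail to exist. They left open the extension to nonlinear models and the identification of the quantity that KGE targets.

Predictions of the form (1.2) also arise from other criteria. With one predictor they give the reduced major axis (Kermack and Haldane 1950), which is used in streamflow record extension (Hirsch 1982). They maximize the concordance correlation among linear predictors (Kim et al. 2023), and Bottai et al. (2022) proved the analogous statement for unrestricted predictors.

In each setting that leads to eq. (1.2), predictions can be shifted and rescaled freely, so the three terms of eq. (1.1) can be optimized separately. A fixed intercept, a parameter bound or the nonnegativity of streamflow removes this freedom. The terms then compete, and the objective is neither convex nor defined everywhere. We treat this general problem. Our contributions are the following:

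(i) We compute the convex envelope of the Kling-Gupta loss and show that it is a maximum of least squares criteria (Section 3.1).

(ii) We extend eq. (1.2) to arbitrary models under one local condition. The extension includes a certificate of global optimality and, for convex models, uniqueness and a reduction to least squares (Section 3.2).

(iii) We solve all linear models with linear equality constraints and at least two free parameters. The known failure of existence occurs only with one free parameter (Section 3.3).

(iv) We determine how much can be lost when the local condition fails, and prove that no polynomial-time method has a better guarantee unless P = NP (Section 3.4).

Section 2 gives the background, and Section 3 states the results, ending with their asymptotic consequences. Section 4 applies them to nonnegative predictions and model averaging. Sections 5 and 6 contain the discussion and conclusions. Appendix A lists the notation and the published results that we use, and Appendix B contains the proofs.

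## 2. Theoretical background

This section describes models (Section 2.1), the Kling-Gupta loss (Section 2.2) and least squares criteria (Section 2.3) in a form that covers both samples and populations.

### 2.1 Models as sets of predictions

Let $\mathcal H=L^2(P)$ for a probability measure $P$. For a training set of size $n$, $P$ is uniform on $\{1,\dots,n\}$ and $\mathcal H=\mathbb R^n$. For a population, $P$ is the joint law of the predictors and the response. We fix $y\in\mathcal H$ with $\mu(y)\ne0$ and $\sigma(y)>0$.

A *model* is any nonempty set $M\subseteq\mathcal H$ of attainable predictions. A hydrologic model with parameter space $\Theta$ gives $M=\{z(\boldsymbol\theta):\boldsymbol\theta\in\Theta\}$. We call the model convex or affine when the set $M$ is so. Linear models with convex parameter constraints are convex, as are monotone regression and Lipschitz regression.

### 2.2 Kling-Gupta loss

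With $z_{\rm c}:=z-\mu(z)\mathbf 1$, define

$$\beta(z):=\frac{\mu(z)}{\mu(y)},\qquad \alpha(z):=\frac{\sigma(z)}{\sigma(y)},\qquad c(z):=\frac{\langle z_{\rm c},y_{\rm c}\rangle}{\sigma^2(y)}\tag{2.1}$$

The maps $\beta$ and $c$ are linear, $\alpha^2$ is a quadratic form, and $|c|\le\alpha$. For nonconstant $z$ the correlation is $\rho=c/\alpha$, and the Kling-Gupta loss is

$$L_{\rm KG}(z):=(1-\beta)^2+f(\alpha,\rho),\qquad f(u,r):=(1-u)^2+(1-r)^2\tag{2.2}$$

We exclude constant predictions by assigning them the loss $+\infty$.

### 2.3 Least squares criteria

For a closed convex model, $\Pi_M(v)$ denotes the least squares fit to $v\in\mathcal H$, that is, the point of $M$ nearest to $v$. We also use the criteria

$$Q_{\lambda,\kappa}(w):=(1-\beta(w))^2+\lambda\,\alpha^2(w)-2\kappa\,c(w),\qquad\lambda\ge0\tag{2.3}$$

These are convex quadratic functions of $w$. For $\lambda>0$, the last two terms equal $\lambda\|w_{\rm c}-(\kappa/\lambda)y_{\rm c}\|^2/\sigma^2(y)$ up to an additive constant. Minimizing $Q_{\lambda,\kappa}$ is therefore a least squares problem with a separate weight on the mean.

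## 3. Kling-Gupta regression for general models

We first convexify the loss (Section 3.1). We then show when this leaves the estimator unchanged (Sections 3.2 and 3.3) and what happens otherwise (Section 3.4). Section 3.5 treats large samples.

### 3.1 The convex envelope of the Kling-Gupta loss

Define the continuous function

$$A(c):=\begin{cases}\big(1+\sqrt{1-4c}\big)/2,&c\le1/4\\ \sqrt c,&c\ge1/4\end{cases}\tag{3.1}$$

We use $A(c)$ as a floor for the variability ratio, keeping the mean and covariance fixed:

$$\bar\alpha:=\max\{\alpha,A(c)\},\qquad\bar\rho:=c/\bar\alpha,\qquad\widetilde L(z):=(1-\beta)^2+f(\bar\alpha,\bar\rho)\tag{3.2}$$

Since $A\ge1/2$, this function is also defined at constant predictions. To every $z\in\mathcal H$ we attach two multipliers and a least squares criterion:

$$\kappa(z):=\frac{1-\bar\rho}{\bar\alpha},\qquad\lambda(z):=\frac{(\bar\alpha-\bar\rho)(\bar\alpha+\bar\rho-1)}{\bar\alpha^2},\qquad Q_z:=Q_{\lambda(z),\kappa(z)}\tag{3.3}$$

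Proof B.1 shows that both multipliers lie in $[0,1]$ and establishes the following result.

**Theorem 1.** *The function $\widetilde L$ is convex and continuously differentiable on $\mathcal H$, and it tends to infinity with $\|z\|$. It satisfies $\widetilde L\le L_{\rm KG}$, with equality at every nonconstant $z$ with $\alpha\ge\max\{\rho,1-\rho\}$. For all $z,w\in\mathcal H$,*

$$\widetilde L(w)-\widetilde L(z)\ge Q_z(w)-Q_z(z)\tag{3.4}$$

*If $\dim\mathcal H\ge3$, then $\widetilde L$ is the largest convex function that does not exceed $L_{\rm KG}$.*

In particular, $\widetilde L$ attains its minimum on every closed model in $\mathbb R^n$ and on every closed convex model in $\mathcal H$.

### 3.2 Kling-Gupta regression with an arbitrary model

#### 3.2.1 The main theorem

A prediction $z\in M$ is *saturated* if, in some neighborhood of $z$, no $w\in M$ has $\mu(w)=\mu(z)$ and $c(w)>c(z)$. Saturation means that the model cannot raise its covariance with the observations at the current mean. For a convex model the neighborhood may be taken to be all of $\mathcal H$.

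A nonconstant prediction is *inflated* if $\alpha>\max\{\rho,1-\rho\}$. This is equivalent to $\lambda(z)>0$. For an inflated $z$ we define the transformed response

$$T(z):=t_0\mathbf 1+t_1y_{\rm c},\qquad t_1:=\frac{\alpha(1-\rho)}{(\alpha-\rho)(\alpha+\rho-1)},\qquad t_0:=\mu(z)+\frac{(1-\beta)\sigma^2(y)}{\lambda(z)\mu(y)}\tag{3.5}$$

Our main result is established in Proof B.2.

**Theorem 2.** *Let $M$ be a model. In parts (i)–(iii), let $\widehat z$ minimize $\widetilde L$ over $M$.*

*(i) Arbitrary models. If $\widehat z$ is not saturated, it is a global minimizer of $L_{\rm KG}$ over $M$. The two minimum values are equal, and $\widehat z$ satisfies*

$$\alpha\ge\max\{\rho,1-\rho\}\tag{3.6}$$

*(ii) Smooth models. Let $\widehat z=z(\widehat{\boldsymbol\theta})$, where $\widehat{\boldsymbol\theta}$ is interior to $\Theta\subseteq\mathbb R^p$ and $z(\cdot)$ is continuously differentiable near it. Suppose that the gradients of $\beta$ and $c$ with respect to $\boldsymbol\theta$ are linearly independent there. Then $\widehat z$ is not saturated. Unless $\widehat z=y$, it is inflated, and $\widehat{\boldsymbol\theta}$ solves the least squares normal equations for the response $T(\widehat z)$.*

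*(iii) Convex models. If $M$ is closed and convex and $\widehat z$ is not saturated, then $\widehat z$ is the only minimizer of $L_{\rm KG}$ over $M$. Unless $\widehat z-y$ is constant, $\widehat z$ is inflated and*

$$\widehat z=\Pi_M(T(\widehat z))\tag{3.7}$$

*(iv) Certificate. Let $z\in M$ be inflated. If $z$ minimizes $Q_z$ over $M$, it minimizes $L_{\rm KG}$ over $M$. When $M$ is closed and convex, minimizing any one of $L_{\rm KG}$, $\widetilde L$ and $Q_z$ at $z$ is equivalent to $z=\Pi_M(T(z))$. In that case the minimizer is unique, and*

$$L_{\rm KG}(w)-L_{\rm KG}(z)\ge\beta^2(w-z)+\lambda(z)\,\alpha^2(w-z)\quad\text{for all }w\in M\tag{3.8}$$

Eq. (1.2) is the special case $\alpha=\beta=1$, for which $t_0=\mu(y)$ and $t_1=1/\rho$. Indeed, let $M$ be any closed convex cone containing all constants, put $z_{\rm OLS}=\Pi_M(y)$, and suppose that $0<\sigma(z_{\rm OLS})<\sigma(y)$. The residual $y-z_{\rm OLS}$ is orthogonal to $\mathbf 1$ and to $z_{\rm OLS}$. Hence the prediction (1.2) has $\alpha=\beta=1$ and $\rho=\sigma(z_{\rm OLS})/\sigma(y)$, so it is inflated. It satisfies eq. (3.7), because $\Pi_M$ commutes with positive scaling and with adding constants. By part (iv), it is the unique optimum.

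#### 3.2.2 Determining the transformed response

The response $T(\widehat z)$ depends on the solution. The next result removes this circularity (Proof B.3).

**Proposition 3.** *Let $M$ be closed and convex, and suppose that a minimizer $\widehat z$ of $\widetilde L$ over $M$ is inflated. The function*

$$D(\lambda,\kappa):=1-\frac{(1-\kappa)^2}{1-\kappa^2-\lambda}+\min_{w\in M}Q_{\lambda,\kappa}(w)\tag{3.9}$$

*is concave on $\Lambda:=\{(\lambda,\kappa):\lambda>0,\ \kappa\ge0,\ \lambda+\kappa^2<1\}$. Its unique maximizer is $(\lambda(\widehat z),\kappa(\widehat z))$, and its maximum is $L_{\rm KG}(\widehat z)$. At this maximizer, $\widehat z$ is the unique solution of the inner problem.*

Thus a least squares solver and a concave maximization in two variables suffice, however many parameters the model has.

#### 3.2.3 Local optima

A numerical search applied directly to KGE may stop at a local optimum. The envelope restricts where this can happen (Proof B.4). For a convex model and $z\in M$, let $W(z)$ be the linear space of directions $v$ such that $z\pm\tau v\in M$ for some $\tau>0$.

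**Proposition 4.** *Let $M$ be convex, and let $z$ be a local minimizer of $L_{\rm KG}$ over $M$ with $\mathrm{KGE}>1-1/\sqrt2$. If $\alpha\ge\rho$, then $z$ is a global minimizer. If $\alpha<\rho$, then $\dim W(z)\le2$.*

In an affine model of dimension at least three, every local optimum with KGE above $1-1/\sqrt2\approx0.293$ is therefore global.

### 3.3 Linear models with fixed parameters

Fixing the intercept, fixing some slopes or imposing other linear equalities gives an affine model. Such models need no assumption about saturation (Proof B.5).

**Theorem 5.** *Let $M=z_0+V$, where $V$ is a closed linear subspace with $\dim V\ge2$. Then $L_{\rm KG}$ attains its minimum over $M$, and this minimum equals that of $\widetilde L$.*

*(i) If some $v\in V$ has $\mu(v)=0$ and $c(v)\ne0$, no point of $M$ is saturated. The minimizer is unique and is described by Theorem 2(iii).*

*(ii) Otherwise, take any minimizer $\widetilde z$ of $\widetilde L$ and any nonzero $v\in V$ with $\mu(v)=0$. There is a $\tau\ge0$ with $\alpha(\widetilde z+\tau v)=\bar\alpha(\widetilde z)$, and $\widetilde z+\tau v$ minimizes $L_{\rm KG}$.*

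The condition $\dim V\ge2$ cannot be dropped, by the example in Section 3.7 of Tyralis and Papacharalampous (2026).

#### 3.3.1 Fixed intercept with multiple predictors

Consider $z=\mathbf X\mathbf a+b\mathbf 1$ with $b$ fixed and $p\ge2$ predictors. Let $\mathbf m$ be the vector of predictor means, $\mathbf S$ their covariance matrix, assumed positive definite, and $\mathbf s$ their vector of covariances with $y$. Write

$$\mathbf a_{\rm OLS}=\mathbf S^{-1}\mathbf s,\qquad\rho_{\rm OLS}^2=\frac{\mathbf s^{\mathsf T}\mathbf S^{-1}\mathbf s}{\sigma^2(y)},\qquad\omega=1-\frac b{\mu(y)},\qquad\mathbf u=\frac{\mathbf m}{\mu(y)},$$

$$\mathbf d=\sigma^2(y)\mathbf S^{-1}\mathbf u,\qquad k=\mathbf u^{\mathsf T}\mathbf d,\qquad g=\mathbf u^{\mathsf T}\mathbf a_{\rm OLS}$$

The first two quantities refer to OLS with a free intercept. Theorem 5(i) applies exactly when $\mathbf s$ is not a multiple of $\mathbf m$. If also $\rho^2_{\rm OLS}<1$, then

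$$\widehat{\mathbf a}_{\rm KG}=\frac\kappa\lambda\,\mathbf a_{\rm OLS}+\frac{\lambda\omega-\kappa g}{\lambda(\lambda+k)}\,\mathbf d\tag{3.10}$$

where $(\lambda,\kappa)$ is the unique maximizer over $\Lambda$ of the concave rational function

$$D(\lambda,\kappa)=1-\frac{(1-\kappa)^2}{1-\kappa^2-\lambda}-\frac{\kappa^2\rho_{\rm OLS}^2}{\lambda}+\frac{(\lambda\omega-\kappa g)^2}{\lambda(\lambda+k)}\tag{3.11}$$

#### 3.3.2 Numerical illustration

Take $y=(2,2,0,0)$ and the model $z=a_1x_1+a_2x_2$, with $x_1=(4,2,0,-2)$ and $x_2=(3,-1,3,-1)$. The coefficients $(12/25,\,3/25)$ give

$$z=\tfrac1{25}(57,21,9,-27),\qquad(\beta,\alpha,\rho)=\big(\tfrac35,\tfrac65,\tfrac45\big),\qquad T(z)=\tfrac1{25}(66,66,36,36)$$

This prediction is inflated, and $T(z)-z=\frac1{25}(9,45,27,63)$ is orthogonal to $x_1$ and $x_2$. By Theorem 2(iv) it is the unique optimum, with loss $6/25$.

Least squares in the same model gives the coefficients $(4/7,\,-1/7)$. The second coefficient has the opposite sign, so no rescaling of the least squares coefficients is optimal. The optimum also matches neither the mean nor the variance of $y$.

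### 3.4 Performance guarantee and computational limit

A saturated minimizer of $\widetilde L$ need not minimize $L_{\rm KG}$. To measure the possible shortfall, define for $0<\ell<1$

$$\Psi(\ell):=\ell+\max\Big\{\nu^2(2-4\nu+\nu^2),\ \big(1-\sqrt{2-2\ell}\big)_+^2\Big\},\qquad\nu:=\min\Big\{\sqrt{\ell/2},\ \frac{3-\sqrt5}2\Big\}\tag{3.12}$$

A *polytope instance* consists of a rational matrix $\mathbf X$, a rational response $y$, and a nonempty bounded set $\Theta$ given by rational linear inequalities. Its model is $M=\{\mathbf X\boldsymbol\theta:\boldsymbol\theta\in\Theta\}$. Proof B.6 establishes matching upper and lower bounds.

**Theorem 6.** *Fix $0<\ell<1$ and $\varepsilon>0$.*

*(i) If $\widetilde L(z)\le\ell$, then $L_{\rm KG}(z)\le\Psi(\ell)\le2\ell$. In particular, this holds for every minimizer of $\widetilde L$ over any model with $\inf_ML_{\rm KG}\le\ell$.*

*(ii) Given a polytope instance in which some prediction has $L_{\rm KG}\le\ell$, a feasible parameter with $L_{\rm KG}\le\Psi(\ell)+\varepsilon$ can be found in polynomial time.*

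*(iii) It is NP-hard to distinguish polytope instances in which some prediction has $L_{\rm KG}\le\ell$ from those in which every prediction has $L_{\rm KG}>\Psi(\ell)-\varepsilon$, where $\varepsilon<\Psi(\ell)-\ell$. This holds even when the columns of $\mathbf X$ are orthogonal.*

Since $\Psi(\ell)/\ell\to2$ as $\ell\to0$, every approximation factor below two is NP-hard, even for models that fit almost perfectly.

For an attainable KGE of $K\in[0.46,1)$, the threshold on the KGE scale is $(1-(1-K)/\sqrt2)^2$. For example, if $0.9$ is attainable, a convex program reaches at least $0.863$, while guaranteeing $0.864$ is NP-hard.

### 3.5 Asymptotic properties of parameter estimators

Let $(\mathbf x_i,y_i)$ be stationary and ergodic with finite second moments. Assume that $\mathbb E[\mathbf x\mathbf x^{\mathsf T}]$ is nonsingular, $\mathbb E[y]\ne0$ and $\mathrm{Var}[y]>0$. Consider $z=\mathbf x^{\mathsf T}\boldsymbol\theta$ with $\boldsymbol\theta$ in a closed convex set $\Theta$. An intercept is represented by a constant coordinate of $\mathbf x$. The following result is shown in Proof B.7.

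**Proposition 7.** *Suppose that the population envelope has a minimizer $\boldsymbol\theta_*\in\Theta$ whose prediction is inflated. Almost surely, the Kling-Gupta estimator $\widehat{\boldsymbol\theta}_n$ exists, is unique and satisfies eq. (3.7) for all large $n$, and $\widehat{\boldsymbol\theta}_n\to\boldsymbol\theta_*$. Its KGE and NSE converge to their population values at $\boldsymbol\theta_*$, both on the training set and on a growing test sample from a process with the same law.*

By Theorem 2(iii), the hypothesis holds whenever the population minimizer is not saturated and its error is not constant. Independence is not required, so lagged streamflows are admissible predictors.

## 4. Applications

### 4.1 The target of KGE and nonnegative streamflow

Let $m=\mathbb E[y\mid\mathbf x]$. Assume that $m$ is not constant and that $y$ is not almost surely a function of $\mathbf x$. Over all square-integrable functions of $\mathbf x$, Section 3.2.1 gives the optimum

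$$\mu(y)+\frac{\sigma(y)}{\sigma(m)}\big(m-\mu(y)\big)\tag{4.1}$$

This is the predictor that Bottai et al. (2022) derived for the concordance correlation. It is not determined by the conditional distribution alone. For instance, if $y=x+\epsilon$ with independent centered noise of unit variance, its slope is $\sqrt{1+1/\mathrm{Var}[x]}$.

Eq. (4.1) can be negative even when $y\ge0$. Theorem 2 gives the optimum among physically admissible predictions (Proof B.8).

**Proposition 8.** *Assume also that $\mu(y)>0$ and that $m$ has no atom at its essential supremum. Among nonnegative square-integrable functions of $\mathbf x$, KGE has the unique maximizer*

$$\widehat z=\big(t_0+t_1(m-\mu(y))\big)_+\tag{4.2}$$

*The constants $t_0$ and $t_1>0$ are determined by Proposition 3 and eq. (3.5).*

### 4.2 Multi-model averaging

Suppose that affinely independent simulations are averaged with nonnegative weights summing to one. If $j$ weights are positive, then $\dim W(z)=j-1$. By Proposition 4, a locally optimal weighting with $\mathrm{KGE}>1-1/\sqrt2$ is globally optimal whenever it uses at least four members. With fewer members, the inequality $\alpha\ge\rho$ certifies global optimality.

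## 5. Discussion

### 5.1 Comparison with earlier work

The results extend those of Tyralis and Papacharalampous (2026) as follows:

(i) Their rescaling formula covers unconstrained linear models. Eq. (3.7) contains it and applies to closed convex models, while Theorem 2(i) and (ii) apply without convexity.

(ii) Their fixed-intercept analysis covers one predictor. Theorem 5 covers every larger number of predictors and shows that an optimum then always exists.

(iii) Their convergence result concerns independent observations and unconstrained parameters. Proposition 7 allows dependence and convex constraints.

Several of our tools have precedents. Hidden convexity is familiar in quadratic programming (Ben-Tal and Teboulle 1996), and the dimension count in Proposition 4 is in the spirit of Dubins (1962). Yan et al. (2026) freeze moments to build losses that reproduce the gradients of correlation metrics. The criterion $Q_z$ also freezes moments, but eq. (3.4) makes it a global lower bound as well. Our hardness proof uses the encoding of two-prover games as quadratic programs from Bellare and Rogaway (1995). The underlying hardness of maximizing a norm over a polytope is also known (Brieden 2002). To our knowledge, the envelope (3.2), its exactness and the threshold (3.12) are new.

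### 5.2 What KGE calibration does in general

Exact variance matching comes from the freedom to shift and rescale, and it can fail in simple linear models. What persists without saturation is inequality (3.6). Least squares with free location and scale gives $\alpha=\rho$ (Gupta et al. 2009), so inequality (3.6) is the general form of variance inflation.

Raising $\alpha$ to $\bar\alpha$ at fixed mean and covariance is the effect of adding uncorrelated noise, a device that von Storch (1999) contrasted with inflation in statistical downscaling. A saturated model can thus improve its KGE by producing variation unrelated to the observations. Finding such variation is the hard task in Theorem 6(iii).

### 5.3 Future work

For a nonconvex model, minimizing $\widetilde L$ remains a nonconvex problem in the parameters. Our results remove the nonconvexity of the loss and leave that of the model. We have not tested whether the smooth loss $\widetilde L$ speeds up the calibration of operational models. Extensions to several catchments and to modified versions of KGE are also open.

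## 6. Conclusions

The Kling-Gupta loss has an explicit convex envelope, obtained by placing a floor under the variability ratio. For any model, an unsaturated minimizer of the envelope is a global maximizer of KGE. For convex models this turns calibration into least squares with a transformed response, with the known rescaling of OLS as a special case. For affine models of dimension at least two, the envelope always yields an exact optimum. Under linear inequality constraints it gives the best guarantee available in polynomial time at every positive KGE level, unless P = NP.

## Appendix A Notation and standard results

We write $\langle z,w\rangle=\int zw\,\mathrm dP$, $\|z\|^2=\langle z,z\rangle$, $\mu(z)=\langle z,\mathbf 1\rangle$, $\sigma(z)=\|z_{\rm c}\|$ and $t_+=\max\{t,0\}$. The NSE is $1-\|z-y\|^2/\sigma^2(y)$.

**Convex minimization** (Bauschke and Combettes 2017). Let $M$ be a nonempty closed convex subset of a Hilbert space. A continuous convex function $F$ that tends to infinity with $\|z\|$ attains its minimum on $M$. For differentiable convex $F$, a point $z\in M$ is a minimizer if and only if

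$$\langle\nabla F(z),w-z\rangle\ge0\quad\text{for all }w\in M\tag{A.1}$$

This criterion does not require $M$ to be closed. Without convexity of $F$, it remains necessary for a local minimum. In particular, $z\in M$ equals $\Pi_M(v)$ if and only if $\langle z-v,w-z\rangle\ge0$ for all $w\in M$.

**Ellipsoid method** (Grötschel et al. 1988). Suppose that the values and gradients of a convex function can be computed to any precision in polynomial time. Suppose also that it has a Lipschitz bound of polynomial bit length near a rational polytope. Then a point of the polytope with value within $\delta$ of the minimum can be found in time polynomial in the input length and $\log(1/\delta)$.

**Label Cover** (Arora et al. 1998; Raz 1998). An instance consists of a bipartite graph with nonempty edge set $E$, a finite label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $(l_i)$ of the vertices satisfies the edge $e=(i,j)$ if $\pi_e(l_i)=l_j$. For every $\delta\in(0,1)$ there is a label set for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most $\delta|E|$ edges.

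## Appendix B Proofs

The proofs follow the order of the statements in Sections 3 and 4.

**Proof B.1** (The convex envelope, Theorem 1, Section 3.1)

(i) *The floor.* For $a>0$ and $r=c/a$, we claim that

$$a\ge A(c)\iff a\ge\max\{r,1-r\}\tag{B.1}$$

and that the same holds with strict inequalities. Each side implies $a\ge1/2$. The right side says that $\min\{a^2-c,\ a^2-a+c\}\ge0$. This minimum is strictly increasing in $a\ge1/2$ and vanishes at $a=A(c)$, which proves the claim.

It follows that $\bar\alpha\ge\max\{\bar\rho,1-\bar\rho\}$. Also $|\bar\rho|\le1$, because $|c|\le\alpha\le\bar\alpha$. Hence $0\le\kappa(z)\le1$ and $\lambda(z)\ge0$. Moreover, $\lambda(z)>0$ exactly when $\alpha>A(c)$, that is, when $z$ is inflated. Therefore

$$\lambda(z)\bar\alpha^2=\lambda(z)\alpha^2\tag{B.2}$$

Eq. (B.1) also shows that $\widetilde L=L_{\rm KG}$ at nonconstant predictions with $\alpha\ge\max\{\rho,1-\rho\}$.

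(ii) *A sum-of-squares identity.* Let $a>0$, $\kappa\le1$ and

$$\lambda=1-\kappa^2-\frac{1-\kappa}a\tag{B.3}$$

Comparing coefficients shows that, for all real $u$ and $r$,

$$f(u,r)=1-(1-\kappa)a+\lambda u^2-2\kappa ur+(1-r-\kappa u)^2+\frac{1-\kappa}a(u-a)^2\tag{B.4}$$

Substituting $(u,r)=(\bar\alpha(w),\bar\rho(w))$ gives

$$\begin{aligned}\widetilde L(w)={}&1-(1-\kappa)a+Q_{\lambda,\kappa}(w)+\lambda\big(\bar\alpha^2(w)-\alpha^2(w)\big)\\&+\bar\alpha^2(w)\big(\kappa(w)-\kappa\big)^2+\frac{1-\kappa}a\big(\bar\alpha(w)-a\big)^2\end{aligned}\tag{B.5}$$

If $\lambda\ge0$, the last three terms are nonnegative.

Fix $z$ and choose $a=\bar\alpha(z)$ and $\kappa=\kappa(z)$. The right side of eq. (B.3) factors as $(1-\kappa)(1+\kappa-1/a)$, which equals $\lambda(z)$. In particular $\lambda(z)\le1$. By eq. (B.2), the last three terms of eq. (B.5) vanish at $w=z$. This proves eq. (3.4).

For nonconstant $z$, eq. (B.4) with the same parameters and $(u,r)=(\alpha,\rho)$ gives

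$$L_{\rm KG}(z)\ge1-(1-\kappa)a+Q_z(z)=\widetilde L(z)$$

(iii) *Convexity and smoothness.* The gradient of the quadratic $Q_z$ at $z$ is

$$G(z)=-\frac{2(1-\beta(z))}{\mu(y)}\mathbf 1+\frac2{\sigma^2(y)}\big(\lambda(z)z_{\rm c}-\kappa(z)y_{\rm c}\big)\tag{B.6}$$

Expanding $Q_z$ in eq. (3.4) gives

$$\widetilde L(w)-\widetilde L(z)\ge\langle G(z),w-z\rangle+\beta^2(w-z)+\lambda(z)\alpha^2(w-z)\tag{B.7}$$

Thus $\widetilde L$ has a supporting affine function at every point and is convex. The map $G$ is continuous. Using eq. (B.7) in both directions,

$$0\le\widetilde L(w)-\widetilde L(z)-\langle G(z),w-z\rangle\le\langle G(w)-G(z),w-z\rangle=o(\|w-z\|)$$

Hence $\nabla\widetilde L=G$. Growth to infinity follows from $\widetilde L\ge(1-\beta)^2+(\alpha-1)_+^2$.

(iv) *Maximality.* Let $F\le L_{\rm KG}$ be convex. If $\alpha(z)\ge A(c(z))$, then $F(z)\le L_{\rm KG}(z)=\widetilde L(z)$.

Otherwise, use $\dim\mathcal H\ge3$ to choose $v\ne0$ orthogonal to $\mathbf 1$ and $y$. Along the line $z+\tau v$, the values of $\beta$ and $c$ are constant, and $\alpha\to\infty$ in both directions. There are therefore $\tau_-<0<\tau_+$ at which $\alpha=A(c)$. At both points $L_{\rm KG}$ equals $\widetilde L(z)$. Convexity of $F$ gives $F(z)\le\widetilde L(z)$. ∎

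**Proof B.2** (Kling-Gupta regression with an arbitrary model, Theorem 2, Section 3.2.1)

Where $\alpha\le A(c)$, we have $\widetilde L=(1-\beta)^2+\phi(c)$, with

$$\phi(c):=f\big(A(c),c/A(c)\big)=\begin{cases}1-2c,&c\le1/4\\2(1-\sqrt c)^2,&c\ge1/4\end{cases}\tag{B.8}$$

The function $\phi$ is strictly decreasing on $(-\infty,1]$. For inflated $z$, eq. (B.6) can be written as

$$G(z)=\frac{2\lambda(z)}{\sigma^2(y)}\big(z-T(z)\big)\tag{B.9}$$

We also need the implication

$$\lambda(z)=\kappa(z)=0\ \Longrightarrow\ z_{\rm c}=y_{\rm c}\tag{B.10}$$

Indeed, $\kappa=0$ gives $\bar\rho=1$, and $\lambda=0$ then gives $\bar\alpha=1$. Thus $c=1$ and $\alpha\le1$, so $\|z_{\rm c}-y_{\rm c}\|^2/\sigma^2(y)=\alpha^2-2c+1\le0$.

*Part (i).* Suppose that $\alpha<A(c)$ at $\widehat z$. Then $c<1$, since $c\ge1$ would imply $\alpha\ge c\ge\sqrt c$. Both strict inequalities persist near $\widehat z$, where $\widetilde L=(1-\beta)^2+\phi(c)$. Because $\widehat z$ is not saturated, this neighborhood contains a point of $M$ with the same $\beta$ and a larger $c$. That point has a smaller value of $\widetilde L$, a contradiction.

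Hence $\alpha\ge A(c)\ge1/2$, and eq. (B.1) gives eq. (3.6). For every $w\in M$,

$$L_{\rm KG}(w)\ge\widetilde L(w)\ge\widetilde L(\widehat z)=L_{\rm KG}(\widehat z)\tag{B.11}$$

*Part (ii).* The map $\boldsymbol\theta\mapsto(\beta,c)$ has a surjective derivative at $\widehat{\boldsymbol\theta}$. It therefore maps each neighborhood of $\widehat{\boldsymbol\theta}$ onto a neighborhood of $(\beta(\widehat z),c(\widehat z))$, so $\widehat z$ is not saturated. Stationarity of $\widetilde L$ gives

$$-2(1-\beta)\nabla_{\boldsymbol\theta}\beta+\lambda\nabla_{\boldsymbol\theta}(\alpha^2)-2\kappa\nabla_{\boldsymbol\theta}c=\mathbf 0$$

If $\lambda=0$, linear independence gives $\beta=1$ and $\kappa=0$, so $\widehat z=y$ by eq. (B.10). If $\lambda>0$, eq. (B.9) gives the normal equations $\langle\widehat z-T(\widehat z),\partial z/\partial\theta_j\rangle=0$ for all $j$.

*Part (iii).* By eq. (A.1), $\langle G(\widehat z),w-\widehat z\rangle\ge0$ on $M$. By part (i), every minimizer $w$ of $L_{\rm KG}$ also minimizes $\widetilde L$. For such a $w$, eq. (B.7) gives

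$$\beta(w-\widehat z)=0,\qquad\lambda(\widehat z)\alpha^2(w-\widehat z)=0$$

If $\lambda(\widehat z)>0$, this proves $w=\widehat z$, and eq. (B.9) gives eq. (3.7).

If $\lambda(\widehat z)=0$, choose $w'\in M$ with the same mean as $\widehat z$ and a larger $c$. Eq. (A.1) gives $-2\kappa(\widehat z)(c(w')-c(\widehat z))\ge0$, so $\kappa(\widehat z)=0$. By eq. (B.10), $\widehat z-y$ is constant. Every minimizer $w$ has the same mean and loss as $\widehat z$, so $\alpha(w)=\rho(w)=1$. Thus $w_{\rm c}=y_{\rm c}$ and $w=\widehat z$.

*Part (iv).* If $z$ minimizes $Q_z$, it minimizes $\widetilde L$ by eq. (3.4). It then minimizes $L_{\rm KG}$ as in eq. (B.11).

Now let $M$ be closed and convex. Inflated predictions form an open set on which $L_{\rm KG}=\widetilde L$, so all three functions have gradient $G(z)$ at $z$. If $z$ minimizes any of them, then $\langle G(z),w-z\rangle\ge0$ on $M$. Conversely, this inequality implies that $z$ minimizes the convex function $Q_z$, and hence all three. By eq. (B.9), it is equivalent to $z=\Pi_M(T(z))$. Eq. (B.7) now gives eq. (3.8), whose right side is positive for $w\ne z$. ∎

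**Proof B.3** (The two-variable problem, Proposition 3, Section 3.2.2)

The last term of $D$ is a minimum of affine functions of $(\lambda,\kappa)$, so it is concave. The function $u^2/v$ is jointly convex and nonincreasing in $v>0$, and $1-\kappa^2-\lambda$ is concave. The fraction in eq. (3.9) is therefore convex, and $D$ is concave.

For $(\lambda,\kappa)\in\Lambda$, put $a=(1-\kappa)/(1-\kappa^2-\lambda)>0$, so that eq. (B.3) holds. Eq. (B.5) gives

$$D(\lambda,\kappa)\le1-(1-\kappa)a+Q_{\lambda,\kappa}(\widehat z)\le\widetilde L(\widehat z)$$

Since $\kappa<1$, equality requires $\kappa=\kappa(\widehat z)$ and $a=\alpha(\widehat z)$, and hence $\lambda=\lambda(\widehat z)$.

This pair belongs to $\Lambda$. Indeed, inflation gives $\lambda>0$ and $\kappa<1$, and then $1-\kappa^2-\lambda=(1-\kappa)/\alpha>0$. At this pair both inequalities are equalities, by Theorem 2(iv) and eq. (B.5). The inner minimizer is unique because $Q_{\lambda,\kappa}$ is strictly convex for $\lambda>0$. ∎

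**Proof B.4** (Local optima, Proposition 4, Section 3.2.3)

The hypothesis gives $(2-\alpha-\rho)^2\le2f(\alpha,\rho)<1$, so $\alpha+\rho>1$. Write $L_{\rm KG}=(1-\beta)^2+F(q,c)$, where $q=\alpha^2$ and $F(q,c)=f(\sqrt q,c/\sqrt q)$. Differentiation gives

$$\frac{\partial F}{\partial q}=\frac{(\alpha-\rho)(\alpha+\rho-1)}{\alpha^2},\qquad\frac{\partial F}{\partial c}=-\frac{2(1-\rho)}\alpha$$

If $\alpha\ge\rho$, then $L_{\rm KG}$ and $\widetilde L$ have the same value and gradient at $z$. By eq. (A.1), $z$ minimizes $\widetilde L$, and therefore $L_{\rm KG}$.

If $\alpha<\rho$, then $\partial F/\partial q<0$. Suppose that $\dim W(z)\ge3$. Then some nonzero $v\in W(z)$ has $\mu(v)=c(v)=0$, and we may choose its sign so that $\langle z_{\rm c},v\rangle\ge0$. For small $\tau>0$, the point $z+\tau v\in M$ has the same $\beta$ and $c$ and a strictly larger $q$. Its loss is smaller, which contradicts local minimality. ∎

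**Proof B.5** (Affine models, Theorem 5 and eqs. (3.10)–(3.11), Section 3.3)

A minimizer $\widetilde z$ of $\widetilde L$ exists by Theorem 1.

(i) **Case 1**: From any point of $M$, moving along $v$ or $-v$ raises $c$ and preserves the mean. No point is saturated, and Theorem 2 applies.

(ii) **Case 2**: Since $\dim V\ge2$, a nonzero $v\in V$ with zero mean exists. By assumption $c(v)=0$. As $\tau$ increases from zero, $\alpha(\widetilde z+\tau v)$ starts at $\alpha(\widetilde z)\le\bar\alpha(\widetilde z)$ and tends to infinity, while $\beta$ and $c$ stay fixed. It therefore takes the value $\bar\alpha(\widetilde z)$. At that point $L_{\rm KG}$ equals $\widetilde L(\widetilde z)$, which is a lower bound for $L_{\rm KG}$ on $M$.

For the fixed-intercept model, $\rho_{\rm OLS}^2<1$ excludes constant errors, so Proposition 3 applies. Substituting $\mathbf a=(\kappa/\lambda)\mathbf a_{\rm OLS}+\boldsymbol\Delta$ gives

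$$Q_{\lambda,\kappa}=\Big(\omega-\frac{\kappa g}\lambda-\mathbf u^{\mathsf T}\boldsymbol\Delta\Big)^2+\frac{\lambda\,\boldsymbol\Delta^{\mathsf T}\mathbf S\boldsymbol\Delta}{\sigma^2(y)}-\frac{\kappa^2\rho_{\rm OLS}^2}\lambda$$

The gradient vanishes at $\boldsymbol\Delta=(\omega-\kappa g/\lambda)\mathbf d/(\lambda+k)$. There the first two terms sum to $\lambda(\omega-\kappa g/\lambda)^2/(\lambda+k)$. This gives eqs. (3.10) and (3.11). ∎

**Proof B.6** (Guarantee and hardness, Theorem 6, Section 3.4)

*Part (i).* If $\alpha\ge A(c)$, the two losses agree. Otherwise $c<1$, as in Proof B.2, and $\phi(c)\le\ell<1$ forces $c>0$. Thus $0<c\le\alpha<A(c)$. We use the identity

$$f(\alpha,c/\alpha)=1-2c+(\alpha+c/\alpha-1)^2$$

The interval $[c,A(c)]$ contains $\sqrt c$ and lies within $[c,1]$. On it, $\alpha+c/\alpha$ ranges over $[2\sqrt c,\,1+c]$. For given $c$, the largest value of $L_{\rm KG}-\widetilde L=f(\alpha,c/\alpha)-\phi(c)$ is therefore

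$$\Gamma(c)=\begin{cases}c^2-(2\sqrt c-1)^2,&1/4\le c<1\\\max\{c^2,(1-2\sqrt c)^2\},&0<c\le1/4\end{cases}$$

We maximize $\Gamma$ subject to $\phi(c)\le\ell$.

In the first range, put $\nu=1-\sqrt c\in(0,1/2]$. Then $\phi=2\nu^2$ and $\Gamma=\chi(\nu):=\nu^2(2-4\nu+\nu^2)$. Since $\chi'(\nu)=4\nu(1-3\nu+\nu^2)$, the function $\chi$ increases up to $\nu_0=(3-\sqrt5)/2$ and then decreases. The constrained maximum is $\chi(\min\{\sqrt{\ell/2},\nu_0\})$.

The second range is feasible only if $\ell\ge1/2>2\nu_0^2$, and the constraint reads $c\ge(1-\ell)/2$. The term $c^2$ is at most $1/16=\chi(1/2)<\chi(\nu_0)$, so it does not affect the overall maximum. The other term has maximum $(1-\sqrt{2-2\ell})^2$.

The overall maximum is thus $\Psi(\ell)-\ell$, which proves $L_{\rm KG}\le\Psi(\ell)$. To see that $\Psi(\ell)\le2\ell$, note that $\chi(\nu)\le2\nu^2\le\ell$. For $\ell\ge1/2$ we also have $(1-\sqrt{2-2\ell})^2\le1-(2-2\ell)\le\ell$.

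For later use, choose $c$ and $\alpha$ attaining the maximum, and choose $\beta$ with $(1-\beta)^2=\ell-\phi(c)$. The maximum is positive, so $\alpha\ne A(c)$. This triple satisfies

$$0<c\le\alpha<A(c)<1,\qquad(1-\beta)^2+\phi(c)=\ell,\qquad(1-\beta)^2+f(\alpha,c/\alpha)=\Psi(\ell)\tag{B.12}$$

*Part (ii).* The function $\boldsymbol\theta\mapsto\widetilde L(\mathbf X\boldsymbol\theta)$ is convex. Eqs. (3.2) and (B.6) give its value and gradient to any precision in polynomial time. Since $\lambda,\kappa\in[0,1]$, eq. (B.6) also gives a Lipschitz bound of polynomial bit length near $\Theta$.

By continuity of $\Psi$, choose $\delta>0$ with $\ell+\delta<1$ and $\Psi(\ell+\delta)\le\Psi(\ell)+\varepsilon$. The ellipsoid method finds a feasible point with $\widetilde L\le\ell+\delta$, and part (i) applies.

*Part (iii).* We reduce from Label Cover.

**Constants.** Take a triple satisfying eq. (B.12) at a level $\ell'<\ell$ with $\Psi(\ell')>\Psi(\ell)-\varepsilon$. Approximate $(\beta,c,\sqrt{\alpha^2-c^2})$ by rational numbers $(\beta_0,c_0,d_0)$, and put $\alpha_0=\sqrt{c_0^2+d_0^2}$. By continuity, we can choose these numbers and a rational $\delta\in(0,1)$ so that

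$$0<c_0<1,\qquad\alpha_0^2+\delta<A^2(c_0),\qquad(1-\beta_0)^2+\phi(c_0)<\ell\tag{B.13}$$

$$(1-\beta_0)^2+f(a,c_0/a)>\Psi(\ell)-\varepsilon\quad\text{whenever }\alpha_0\le a\le\sqrt{\alpha_0^2+5\delta}\tag{B.14}$$

All these constants depend only on $\ell$ and $\varepsilon$.

**Construction.** Take a Label Cover instance with parameter $\delta$ and $N$ vertices. Introduce variables $\xi_{i,l}$ and $\eta_{e,l}$ for vertices $i$, edges $e=(i,j)$ and labels $l$, subject to

$$\xi_{i,l}\ge0,\qquad\sum_l\xi_{i,l}=1,\qquad0\le\eta_{e,l}\le\xi_{i,l},\qquad\eta_{e,l}\le\xi_{j,\pi_e(l)}$$

Let $n$ be the smallest power of two with $n\ge3+(N+|E|)|\Sigma|$. The columns of the Sylvester-Hadamard matrix of order $n$ have entries $\pm1$ and are orthonormal in $\mathcal H=\mathbb R^n$. Choose distinct columns $h_0=\mathbf 1$, $h_1$, $h_2$, $h_{e,l}$ and $h_{i,l}$. With $J=\lfloor\sqrt{|E|}\rfloor$, set $y=h_0+h_1$ and

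$$z=\beta_0h_0+c_0h_1+d_0h_2+\frac1J\sum_{e,l}\eta_{e,l}h_{e,l}+\frac\delta N\sum_{i,l}\xi_{i,l}h_{i,l}$$

This is a polytope instance of polynomial size with orthogonal columns, whose first three coefficients are fixed by the constraints. We have $\mu(y)=\sigma(y)=1$. Every feasible prediction has $\beta=\beta_0$, $c=c_0$ and

$$\alpha^2=\alpha_0^2+\frac1{J^2}\sum_{e,l}\eta_{e,l}^2+\frac{\delta^2}{N^2}\sum_{i,l}\xi_{i,l}^2$$

The last term is at most $\delta$, and $1\le|E|/J^2\le4$.

**Case 1** (some labeling satisfies all edges). Let $\xi$ be its indicator, and put $\eta_{e,l}=\tau\xi_{i,l}$ for $e=(i,j)$ and $\tau\in[0,1]$. These points are feasible. At $\tau=0$ we have $\alpha<A(c_0)$ by eq. (B.13). At $\tau=1$ we have $\alpha\ge1>A(c_0)$. Some intermediate $\tau$ gives $\alpha=A(c_0)$, and there $L_{\rm KG}=(1-\beta_0)^2+\phi(c_0)<\ell$.

**Case 2** (every labeling satisfies at most $\delta|E|$ edges). Given a feasible point, label the vertices independently, giving vertex $i$ the label $l$ with probability $\xi_{i,l}$. Then

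$$\sum_{e,l}\eta_{e,l}^2\le\sum_{e=(i,j)}\sum_l\xi_{i,l}\,\xi_{j,\pi_e(l)}=\mathbb E[\text{number of satisfied edges}]\le\delta|E|$$

Hence $\alpha_0^2\le\alpha^2\le\alpha_0^2+5\delta$, and eq. (B.14) gives $L_{\rm KG}>\Psi(\ell)-\varepsilon$. Distinguishing the two kinds of polytope instance therefore distinguishes the two cases of Label Cover. ∎

**Proof B.7** (Almost-sure convergence, Proposition 7, Section 3.5)

By the ergodic theorem, all first and second sample moments converge almost surely. We work on this event. The sample versions of $\beta$, $\alpha$ and $c$ then converge uniformly on bounded sets of $\boldsymbol\theta$. So does the sample envelope $\widetilde L_n$, because eq. (3.2) is a continuous function of these three numbers.

Eqs. (A.1) and (B.7), together with $\lambda>0$ and the nonsingularity of $\mathbb E[\mathbf x\mathbf x^{\mathsf T}]$, give a constant $C>0$ such that

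$$\widetilde L(\boldsymbol\theta)-\widetilde L(\boldsymbol\theta_*)\ge C\|\boldsymbol\theta-\boldsymbol\theta_*\|^2\quad\text{on }\Theta$$

Fix $r>0$. For large $n$, we have $\widetilde L_n(\boldsymbol\theta)>\widetilde L_n(\boldsymbol\theta_*)$ at all points of $\Theta$ at distance $r$ from $\boldsymbol\theta_*$. Convexity extends this inequality to all larger distances. Minimizers $\widehat{\boldsymbol\theta}_n$ of $\widetilde L_n$ therefore exist and converge to $\boldsymbol\theta_*$.

The strict inequality $\alpha>A(c)$ consequently holds at $\widehat{\boldsymbol\theta}_n$ for large $n$. The design matrix also has full column rank eventually, so the sample model is closed and its parameters are identified. By Theorem 2(iv), $\widehat{\boldsymbol\theta}_n$ is the unique Kling-Gupta estimator and satisfies eq. (3.7).

Finally, KGE and NSE are continuous functions of the parameter and the sample moments near their limits, since the limiting $\alpha$ is positive. This proves their convergence on the training and test sets. ∎

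**Proof B.8** (Nonnegative predictions, Proposition 8, Section 4.1)

The model is closed and convex, so $\widetilde L$ has a minimizer $\widehat z$. Since $\widetilde L(0)=2>1=\widetilde L(\mu(y)\mathbf 1)$, we have $\widehat z\ne0$, and thus $\mu(\widehat z)>0$.

By assumption, $m<\operatorname{ess\,sup}m$ almost surely. The finite number $r=\mathbb E[\widehat zm]/\mu(\widehat z)$ is therefore below $\operatorname{ess\,sup}m$, and the event $B=\{m>r\}$ has positive probability. The admissible prediction $w=\mu(\widehat z)\mathbf 1_B/P(B)$ has the same mean as $\widehat z$, while

$$\mathbb E[wy]=\mathbb E[wm]>r\mu(\widehat z)=\mathbb E[\widehat zy]$$

Hence $\widehat z$ is not saturated. Its error is not constant, because $y$ is not a function of $\mathbf x$. Theorem 2(iii) gives uniqueness and $\widehat z=\Pi_M(t_0\mathbf 1+t_1y_{\rm c})$.

Conditioning on $\mathbf x$ shows that this projection is the positive part of $t_0+t_1(m-\mu(y))$. Since $\rho<1$, eq. (3.5) gives $t_1>0$. ∎
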